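# Data-Dependent Priors for Algorithms That Ignore the Split: An Exact Power Law

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds for gradient methods often build their prior from a random subset $S_J$ holding a fraction $p$ of the $n$ training examples. In Luo et al. (2022), floored gradient descent is told the index set $J$, while gradient Langevin dynamics (GLD) is not. We ask what an algorithm loses by not being told.

We prove that, for every learning problem on a countable domain and all but countably many target accuracies, the best worst-case probability that the bound certifies the target converges to $p^{\kappa}$. The exponent is an integer, or infinity, and does not depend on $p$. It is the least number of examples that two runs must share in order to return the same accurate output with probability bounded away from zero.

For the quadratic loss in $\mathbb R^d$ and excess risk $\alpha$, GLD attains probability one when $d=o(n^2)$. Once $d\ge Cn^2$, the optimum over all such algorithms and all priors is $p^{\lceil(1/(2\sqrt\alpha)-1)^2\rceil}$. For halfspaces in $\mathbb R^d$ it is $p^d$. For large-margin classification in unbounded dimension it is one with noise and at most $p$ without noise.

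## 1 Introduction

A central goal of learning theory is to bound the test error of a model by a quantity computable from its training set. Let $\mathcal R(w,z)\in[0,1]$ be the risk of a model $w$ on an example $z$. For $S=(z_1,\dots,z_n)\sim\mathcal D^n$, write $\mathcal R(w,S)$ for the training risk and $\mathcal R(w,\mathcal D)$ for the population risk.

Some of the best numerical bounds use a prior trained on part of the data. One draws $m=\lfloor pn\rfloor$ random indices $J$, puts $I=[n]\setminus J$, and builds a prior $P(S_J)$. With probability $1-\delta$, the population risk of the output distribution $Q$ is at most

$$
\mathcal B=\eta C_\eta\,\mathcal R(Q,S_I)+C_\eta\,\frac{\mathrm{KL}(Q\,\|\,P(S_J))+\ln(1/\delta)}{n-m},
\qquad C_\eta=\frac1{1-e^{-\eta}}. \tag{1}
$$

Luo et al. (2022) apply (1) in two ways. Their floored gradient descent (FGD) is deterministic, but its update uses $J$. Their second algorithm, GLD, is noisy, but it is **$J$-free**: its output distribution is a function of $S$ alone.

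The distinction matters. An algorithm that knows $J$ can train on $S_J$ only, which turns (1) into a holdout bound. For a $J$-free algorithm, the bound concerns a model that was trained without regard to the later analysis. Luo et al. point this out, and they propose removing $J$ from FGD as future work.

We study the cost of being $J$-free over all algorithms and priors. The bound (1) stays valid in any case. Our question is *how often it can be small*.

### 1.1 Prior work

**Data-dependent priors.** Priors trained on a subsample appear in Parrado-Hernández et al. (2012). Negrea et al. (2019) use random subsets to analyze Langevin algorithms. Dziugaite et al. (2021) show that a prior that sees data can give a better bound than the optimal distribution-dependent prior.

**Limits of PAC-Bayesian bounds.** The closest result is due to Livni and Moran (2020). They show that an accurate learner for thresholds has, for some distribution and with constant probability, a large divergence from any prior that does not see the sample. For convex optimization, Livni (2023), Haghifam et al. (2023) and Attias et al. (2024) prove limitations of information-theoretic bounds. The last paper also shows that accurate learners must memorize examples.

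Han's inequality transfers a lower bound on mutual information to the *expected* divergence in (1) for a $J$-free algorithm. This does not control the probability that the divergence is small. The optimal algorithms below have divergence $O(\ln n)$ on some splits and can have infinite divergence on the others.

### 1.2 Our contributions

**A power law.** Let $\pi_n(\alpha)$ be the best probability with which a $J$-free algorithm makes (1) come within $\alpha$ of the optimal risk, in the worst case over a family of distributions. We prove (Theorem 4.2) that

$$
\lim_{n\to\infty}\pi_n(\alpha)=p^{\kappa(\alpha)},\qquad \kappa(\alpha)\in\{0,1,2,\dots,\infty\},
$$

for all but countably many $\alpha$. We call $\kappa$ the *overlap number*. The same law holds for deterministic algorithms, with its own exponent. Three remarks follow.

1. An algorithm that knows $J$ attains probability one on every learnable problem, by the holdout bound. Thus $p^\kappa$ is exactly the price of ignoring $J$.
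2. Intermediate values do not occur. With an even split, an algorithm that succeeds on 51% of the draws for large $n$ can be turned into one that succeeds on almost all of them, with an arbitrarily small loss of accuracy.
3. The upper bound holds for each finite $n$, and even for priors that know $\mathcal D$.

**Exact exponents.** Sections 5 and 6 give the following limits of $\pi_n(\alpha)$.

| Problem | $J$-free | $J$-free and deterministic |
|---|---|---|
| Quadratic loss, $d=o(n^2)$ | $1$, attained by GLD | not studied here |
| Quadratic loss, $d\ge Cn^2$ | $p^{\lceil(1/(2\sqrt\alpha)-1)^2\rceil}$ | the same |
| Halfspaces in $\mathbb R^d$, $\alpha<1/(2d)$ | $p^d$ | $p^d$ |
| Margin $\gamma\in(1/\sqrt2,1)$, unbounded dimension | $1$ | $p$ |

The first two rows show that the $1/n^2$ rate for GLD reaches the largest order of dimension available to any $J$-free algorithm with any prior. The last row shows that a dimension-free bound that is small with high probability needs either access to $J$ or noise.

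## 2 Other Related Work

**Replicability.** The condition $\kappa=0$ is a weak form of replicability (Impagliazzo et al., 2022). Its deterministic version is global stability (Bun et al., 2020). Equivalences between replicability and closeness to a sample-independent prior are known (Bun et al., 2023; Moran et al., 2023). Theorem 4.2 extends this kind of equivalence to every integer level.

**Techniques.** Our lower bounds adapt three established methods:

- fingerprinting with Beta priors (Dwork et al., 2015; Steinke and Ullman, 2017);
- the Ramsey argument of Alon et al. (2019);
- the Borsuk–Ulam argument of Chase et al. (2024) and Blondal et al. (2025).

The fact that large-margin halfspaces are not globally stable in unbounded dimension is due to Blondal et al. Our upper bounds for classification use sample compression (Littlestone and Warmuth, 1986) with side information, as in Johnson and Laskowski (2010).

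**Other bounds for deterministic training.** Clerico et al. (2022) treat gradient descent from a random initialization through a disintegrated PAC-Bayesian bound. Our results concern bounds of the form (1).

## 3 Preliminaries

**Notations.** A *learning problem* consists of a countable data domain $\Omega$, a measurable output space $\mathcal W$, a measurable risk $\mathcal R:\mathcal W\times\Omega\to[0,1]$, and a family $\mathfrak D$ of distributions on $\Omega$. Put

$$
\mathcal R^*(\mathcal D)=\inf_w\mathcal R(w,\mathcal D),\qquad
\mathcal E(w)=\mathcal R(w,\mathcal D)-\mathcal R^*(\mathcal D),\qquad
G_\alpha=\{w:\mathcal E(w)\le\alpha\}.
$$

Risks of distributions on $\mathcal W$ are defined by averaging.

An *algorithm* maps each sample $S$ to a distribution $Q_S$ on $\mathcal W$, so it is $J$-free by definition. It is *deterministic* if every $Q_S$ is a point mass.

Only countably many measures occur in each argument, so we take densities with respect to one measure dominating them all. The measure $Q\wedge Q'$ has the pointwise minimum of the two densities as its density. It is the part on which an optimal coupling makes the two outputs equal.

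**KL-divergence.** Let $Q,P$ have densities $q,\varphi$, and let $\ln_+=\max(\ln,0)$. We use

$$
\int q\ln_+\frac q\varphi\le \mathrm{KL}(Q\|P)+1,
\qquad
\mathbb E_Q F\le \mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^{F}. \tag{2}
$$

The first inequality follows from $q\ln(\varphi/q)\le\varphi$. The second is the Donsker–Varadhan inequality.

**PAC-Bayesian bound.** Fix $p\in(0,1)$. Let $J$ be a uniformly random sequence of $m=\lfloor pn\rfloor$ distinct indices, independent of $S$.

**Lemma 3.1** (Catoni, 2007; Luo et al., 2022, Theorem 4.1). *Fix a map $S_J\mapsto P(S_J)$, $\eta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $(S,J)$, every $Q$ satisfies $\mathcal R(Q,\mathcal D)\le\mathcal B$.*

We take $\delta=1/n$ and $Q=Q_S$. For $\alpha\in(0,1)$, the *certification probability* is

$$
\pi_n(\alpha)=\sup_{Q,P,\eta}\ \inf_{\mathcal D\in\mathfrak D}\ \Pr_{S,J}\big[\mathcal B\le\mathcal R^*(\mathcal D)+\alpha\big].
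$$

Restricting to deterministic algorithms defines $\pi_n^{\rm det}(\alpha)$. Note that $1\le C_\eta\le1+1/\eta$. By Lemma 3.1, outside an event of probability $1/n$,

$$
\mathcal B\le\mathcal R^*(\mathcal D)+\alpha
\quad\Longrightarrow\quad
\mathcal E(Q_S)\le\alpha\ \text{ and }\ \mathrm{KL}(Q_S\|P(S_J))\le2n. \tag{3}
$$

**Moment inequalities.**

**Lemma 3.2** (Loomis–Whitney inequality; see Finner, 1992). *Let $X_1,\dots,X_u$ be independent, with $u\ge2$. If $g_i\ge0$ is a function of these variables that does not depend on $X_i$, then*

$$
\mathbb E\prod_{i=1}^u g_i^{1/(u-1)}\le\prod_{i=1}^u(\mathbb Eg_i)^{1/(u-1)}.
$$

**Lemma 3.3.** *Let all variables below be nonnegative.*

1. *If $\mathbb EY\ge a$ and $\mathbb EY^{u/(u-1)}\le1$ for some $u\ge2$, then $\Pr[Y\ge a/2]\ge(a/2)^u$.*
2. *If $Y_1,\dots,Y_r$ are conditionally i.i.d. given some variable, then $\mathbb E\min_jY_j\ge y\Pr[Y_1\ge y]^r$ for all $y>0$.*

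*Proof.* Hölder's inequality gives $a/2\le\mathbb E[Y\mathbf 1_{Y\ge a/2}]\le\Pr[Y\ge a/2]^{1/u}$. For the second part, apply Jensen's inequality to the $r$-th power of the conditional probability of $\{Y_1\ge y\}$. ∎

## 4 The Power Law

**Definition 4.1** (Overlap number). Let $A$ be an algorithm on $k+u$ examples. Draw $Z\sim\mathcal D^k$ and $U,U'\sim\mathcal D^u$ independently. The *overlap* of $A$ at accuracy $\alpha$, with $k$ shared examples, is

$$
\mathbb E\big[(A_{Z,U}\wedge A_{Z,U'})(G_\alpha)\big].
$$

Let $\kappa(\alpha)$ be the least $k$ for which some $u\ge0$ and some $A$ have overlap bounded away from zero over $\mathcal D\in\mathfrak D$. If there is no such $k$, put $\kappa(\alpha)=\infty$. Define $\kappa^{\rm det}(\alpha)$ in the same way, requiring $A$ to be the uniform average of finitely many deterministic algorithms.

**Theorem 4.2** (Power law). *For every learning problem and all $0<\alpha_-<\alpha<\alpha_+<1$:*

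*(a) For every $n\ge2$, $\ \pi_n(\alpha)\le p^{\min\{\kappa(\alpha_+),\,n-1\}}+1/n$.*

*(b) $\liminf_n\pi_n(\alpha)\ge p^{\kappa(\alpha_-)}$.*

*Hence $\pi_n(\alpha)\to p^{\kappa(\alpha)}$ at every continuity point of the monotone function $p^{\kappa(\cdot)}$. The same statements hold for $\pi_n^{\rm det}$ and $\kappa^{\rm det}$.*

Part (a) rests on the next lemma. If more than a $p^{k+1}$ fraction of the splits predict the output, then all but $k$ examples can be left out *one at a time*. The Loomis–Whitney inequality shows that they can then be resampled *all at once*.

**Lemma 4.3.** *Let $0\le k\le n-2$, and let $Q$ be an algorithm on $n$ examples. Define $A_{Z,U}$ as the average of $Q_S$ over all $k$-sets $T\subseteq[n]$, where $S$ has $Z$ in the positions $T$ and $U$ in the other positions. Suppose that $\mathcal D$ and $P$ satisfy*

$$
\Pr\big[\mathcal E(Q_S)\le\alpha,\ \ \mathrm{KL}(Q_S\|P(S_J))\le K\big]\ge p^{k+1}+\beta
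$$

*with $\beta>0$. Then for each $\epsilon\in(0,1-\alpha]$, the overlap of $A$ at accuracy $\alpha+\epsilon$ is at least $2^{-n}(a/2)^{2n+1}$, where*

$$
a=\beta\epsilon\,(2n)^{-n}e^{-(K+1)/\epsilon}.
$$

*Proof.* Call $J$ *cheap* for $S$ if $\mathrm{KL}(Q_S\|P(S_J))\le K$. Let $C(S)$ be the set of indices that belong to every cheap $J$, with $C(S)=[n]$ if no $J$ is cheap.

A random $J$ contains $k+1$ given indices with probability at most $p^{k+1}$. So with probability at least $\beta$ over $S$, both $\mathcal E(Q_S)\le\alpha$ and $|C(S)|\le k$. Fix a $k$-set $T$ for which the event

$$
F=\{\mathcal E(Q_S)\le\alpha,\ C(S)\subseteq T\}
$$

has probability at least $\beta2^{-n}$. Write $S=(Z,U)$ with $Z=S_T$, and put $u=n-k$ and $G=G_{\alpha+\epsilon}$.

Let $q$ be the density of $Q_S$ and $\varphi_J$ the density of $P(S_J)$. Let $g_i$ be the average of $\varphi_J$ over all $J$ that avoid $i$. It is a probability density that does not depend on $z_i$. Define

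$$
g=\prod_{i\notin T}g_i^{1/u},\qquad f=\mathbf 1_G\cdot\min(q,g).
$$

*The mass of $f$.* Fix $S\in F$. For each $i\notin T$, choose a cheap $J_i$ that avoids $i$. There are at most $n^n$ sequences $J$, so $g_i\ge n^{-n}\varphi_{J_i}$. Put

$$
\Lambda=\frac1u\sum_{i\notin T}\ln_+\frac q{\varphi_{J_i}}.
$$

Then $\min(q,g)\ge n^{-n}qe^{-\Lambda}$, and $\int q\Lambda\le K+1$ by (2). Markov's inequality gives $Q_S(G)\ge\epsilon/(\alpha+\epsilon)\ge\epsilon$. By Jensen's inequality under $Q_S(\cdot\mid G)$,

$$
\int f\ \ge\ n^{-n}Q_S(G)\,e^{-(K+1)/Q_S(G)}\ \ge\ n^{-n}\epsilon\, e^{-(K+1)/\epsilon}.
$$

Therefore $\mathbb E_S\int f\ge a$.

*A higher moment of $f$.* Let $\bar g(Z,w)=\frac1u\sum_{i\notin T}\mathbb E_Ug_i$, which is a probability density in $w$. For fixed $Z$ and $w$, Lemma 3.2 and the arithmetic–geometric mean inequality give

$$
\mathbb E_Uf^{u/(u-1)}\le\mathbb E_U\prod_{i\notin T}g_i^{1/(u-1)}
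\le\prod_{i\notin T}(\mathbb E_Ug_i)^{1/(u-1)}\le\bar g^{\,u/(u-1)}.
$$

In particular, $f$ vanishes almost surely where $\bar g$ does.

*The overlap.* Draw $Z$, then $W\sim\bar g(Z,\cdot)$, and then independent $U,U'$. Put $Y=f(Z,U,W)/\bar g(Z,W)$, and define $Y'$ likewise from $U'$. We have shown that $\mathbb EY\ge a$ and $\mathbb EY^{u/(u-1)}\le1$. Since $f\le\mathbf 1_Gq$, Lemma 3.3 gives

$$
\mathbb E\big[(Q_{Z,U}\wedge Q_{Z,U'})(G)\big]\ge\mathbb E\min(Y,Y')\ge(a/2)^{2u+1}.
$$

The placement $T$ has weight at least $2^{-n}$ in $A$, which proves the lemma. ∎

*Proof of Theorem 4.2(a).* The claim is trivial if $\kappa(\alpha_+)=0$. Otherwise let $k=\min\{\kappa(\alpha_+),n-1\}-1$, and suppose the claim fails. By (3), some $Q$ and $P$ satisfy the hypothesis of Lemma 4.3 for every $\mathcal D\in\mathfrak D$, with $K=2n$ and a common $\beta>0$.

Take $\epsilon=\alpha_+-\alpha$. Neither $A$ nor the bound on its overlap depends on $\mathcal D$. Hence $\kappa(\alpha_+)\le k$, a contradiction. If $Q$ is deterministic, then $A$ is an average of deterministic algorithms, so the same proof applies. ∎

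For part (b), we search the sample for many runs of $A$ that share $k$ examples, are otherwise disjoint, and agree. If $J$ contains the $k$ shared examples, it very likely contains one complete run, and the prior can repeat that run.

> **Algorithm 1: Sunflower selection**
>
> **Input:** a sample $S$, an algorithm $A$ on $k+u$ examples, an integer $r$, and a threshold $\rho>0$.
>
> 1. A *sunflower* $\sigma$ is a sequence of $k+ru$ distinct indices, divided into a center of length $k$ and $r$ petals of length $u$. If these hold the examples $Z,U_1,\dots,U_r$, put $M_\sigma=\bigwedge_{j\le r}A_{Z,U_j}$.
> 2. A *candidate* is a probability measure $Q$ with $Q\le M_\sigma/\rho$ for some $\sigma$.
> 3. Return a candidate whose training risk is within $1/n$ of the infimum. If there is none, return a fixed point mass.

The analysis is in Appendix A.

**Remarks.** The algorithm $A$ in Lemma 4.3 does not involve $P$, so part (a) also covers priors that depend on $\mathcal D$. The candidates in Algorithm 1 depend only on the multiset of examples, so the optimum is approached by permutation-invariant algorithms.

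Both proofs first condition on $S$ and then compute a probability over $J$. If one tries a fixed number $t$ of independent splits and keeps the best bound, they therefore give the limit $1-(1-p^\kappa)^t$. About $p^{-\kappa}$ priors are needed to succeed with constant probability.

## 5 Quadratic Loss and Langevin Dynamics

Let $\mathcal W$ be the unit ball of $\mathbb R^d$, let $\Omega$ be its set of rational points, and let $\mathfrak D$ contain all distributions on $\Omega$. Take $\mathcal R(w,z)=\|w-z\|^2/4$. Then $\mathcal E(w)=\|w-\mu\|^2/4$, where $\mu$ is the mean of $\mathcal D$. We allow $d$ to grow with $n$. Put

$$
\alpha_k=\frac1{4(1+\sqrt k)^2},\qquad k=0,1,2,\dots
$$

**Theorem 5.1.** *Let $k\ge0$ and $\alpha_{k+1}<\alpha<\alpha_k$, so that $k+1=\lceil(1/(2\sqrt\alpha)-1)^2\rceil$.*

*(a) If $d=o(n^2)$, then $\pi_n(\alpha)\to1$. One projected step of GLD attains this limit.*

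*(b) There is a constant $C=C(p,\alpha)$ such that, if $d\ge Cn^2$, both $\pi_n(\alpha)$ and $\pi_n^{\rm det}(\alpha)$ converge to $p^{k+1}$.*

The proof is in Appendix B. It gives each example a weight, namely its correlation with the output. Accuracy forces substantial weight outside every set of $k$ examples. A small divergence forces almost all the weight into $J$. For a $J$-free algorithm, the weights are fixed before $J$ is drawn.

**Remark 5.2.** FGD has no such transition. With a precision level so coarse that its floor term vanishes, one step returns the mean of $S_J$. The divergence from the corresponding point-mass prior is zero in every dimension.

## 6 Classification

Let $\Omega=\mathcal X\times\{\pm1\}$ with $\mathcal X$ countable, let $\mathcal W=\{\pm1\}^{\mathcal X}$, and use the 0/1 risk. By data processing, our impossibility results also apply to any parametrization of the classifiers. For a class $\mathcal H$, let $\mathfrak D$ contain the distributions on which some $h\in\mathcal H$ has zero risk. We set $\operatorname{sign}(0)=+1$. Proofs are in Appendix C.

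Say that $\mathcal H$ *contains $d$ independent thresholds* if the following holds for every $M$. There are points $x_{c,a}$, for $c\in[d]$ and $a\in[M]$, such that each $\tau\in[M]^d$ has an $h\in\mathcal H$ with $h(x_{c,a})=+1$ exactly when $a\ge\tau_c$.

**Theorem 6.1.** *If $\mathcal H$ contains $d$ independent thresholds, then $\kappa(\alpha)\ge d(1-2\alpha)$ for $0<\alpha<1/2$. For affine halfspaces on $\mathbb Q^d$ and $0<\alpha<1/(2d)$, both $\pi_n(\alpha)$ and $\pi_n^{\rm det}(\alpha)$ converge to $p^d$.*

The exponent for halfspaces is one less than their VC dimension. For an arbitrary class we obtain a dichotomy.

**Corollary 6.2.** *Let $0<\alpha<1/2$. If $\mathcal H$ has finite Littlestone dimension, then $\pi_n(\alpha)\to1$. Otherwise $\pi_n(\alpha)\le p+1/n$ for all $n\ge2$.*

Finally we separate noisy from deterministic algorithms. Let $\mathcal X$ be the set of finitely supported rational sequences of norm at most one. Let $\mathfrak D$ contain the distributions for which some unit vector $v\in\ell_2$ satisfies $y\langle v,x\rangle\ge\gamma$ almost surely.

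**Theorem 6.3.** *For $0<\gamma<1$ and $0<\alpha<1/2$,*

$$
\kappa(\alpha)=0,\qquad 1\le\kappa^{\rm det}(\alpha)\le\lfloor\gamma^{-2}\rfloor.
$$

*Thus $\pi_n(\alpha)\to1$, while $\pi_n^{\rm det}(\alpha)\le p+1/n$. If $\gamma>1/\sqrt2$, then $\pi_n^{\rm det}(\alpha)\to p$.*

## 7 Conclusion

We determined how often a prior built from a random subsample can certify an algorithm that does not know the subsample. The answer is an integer power of the sampling fraction, and the exponent counts the examples that two agreeing runs must share.

These are worst-case statements, and Algorithm 1 is not meant for practical use. The quadratic obstruction appears already in dimension of order $n^2$. The halfspace obstruction uses points of enormous bit length. The margin obstruction uses dimension at least exponential in $n$, so it leaves room for a deterministic $J$-free bound with a factor $\ln d$.

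Two questions remain open. Is the overlap number of a class always at most its VC dimension? How does $\kappa^{\rm det}$ depend on the margin as $\gamma\to0$?

## A Omitted Proofs in Section 4

*Proof of Theorem 4.2(b).* Assume $k=\kappa(\alpha_-)<\infty$, and put $G=G_{\alpha_-}$. Let $A$, on $k+u$ examples, have overlap at least $\theta>0$ for every $\mathcal D$. By adding an ignored input, we may assume $u\ge1$. Fix $r\ge2$ and put $s=k+ru$.

*From two runs to $r$ runs.* Let $q(Z,U,\cdot)$ be the density of $A_{Z,U}$, and let $\bar q=\mathbb E_Uq$. Draw $Z$, then $W\sim\bar q(Z,\cdot)$, and then independent $U_1,\dots,U_r$. Put

$$
Y_j=\mathbf 1_G(W)\,\frac{q(Z,U_j,W)}{\bar q(Z,W)}.
$$

Given $(Z,W)$, these are i.i.d. with mean at most one. We have $\mathbb E\min(Y_1,Y_2)\ge\theta$ and $\mathbb E\min(Y_1,Y_2)^2\le\mathbb EY_1Y_2\le1$. The first part of Lemma 3.3 gives $\Pr[Y_1\ge\theta/2]\ge(\theta/2)^2$. By the second part, each fixed sunflower satisfies

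$$
\mathbb EM_\sigma(G)=\mathbb E\min_{j\le r}Y_j\ge(\theta/2)^{2r+1}.
$$

Run Algorithm 1 with $\rho=\frac12(\theta/2)^{2r+1}$. Since $M_\sigma(G)\le1$, we have $\Pr[M_\sigma(G)\ge\rho]\ge\rho$.

There are $\lfloor n/s\rfloor$ disjoint sunflowers. Except with probability $(1-\rho)^{\lfloor n/s\rfloor}$, one of them has $M_\sigma(G)\ge\rho$. The normalized restriction of this $M_\sigma$ to $G$ is a candidate with excess risk at most $\alpha_-$.

*Uniform convergence over candidates.* Condition on $J$. For $V=[n]$ or $V=I$, let

$$
\Delta_V=\sup_{Q\text{ candidate}}|\mathcal R(Q,S_V)-\mathcal R(Q,\mathcal D)|,
$$

with $\Delta_V=0$ if there is no candidate. The measure $M_\sigma$ is independent of the examples outside $\sigma$. By Hoeffding's inequality and Fubini's theorem, for $\tau>0$ and $n$ large,

$$
\mathbb E\,M_\sigma\big\{w:|\mathcal R(w,S_{V\setminus\sigma})-\mathcal R(w,\mathcal D)|>\tau\big\}\le2e^{-2\tau^2(|V|-s)}.
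$$

Summing over the at most $n^s$ sunflowers gives

$$
\mathbb E\Delta_V\le\tau+\frac s{|V|}+\frac{2n^s}\rho e^{-2\tau^2(|V|-s)}.
$$

This tends to zero for $\tau=n^{-1/4}$. Whenever the accurate candidate exists, the output satisfies

$$
\mathcal R(Q_S,S_I)\le\mathcal R^*(\mathcal D)+\alpha_-+\tfrac1n+2\Delta_{[n]}+\Delta_I. \tag{4}
$$

*The prior.* Let $P(S_J)$ be the average of the outputs of $A$ over all sequences of $k+u$ distinct indices from $J$. Fix, as a function of $S$, a sunflower that witnesses that $Q_S$ is a candidate. If $J$ contains its center and one of its petals, then $Q_S\le\rho^{-1}n^{k+u}P(S_J)$. In that case

$$
\mathrm{KL}(Q_S\|P(S_J))\le(k+u)\ln n+\ln(1/\rho). \tag{5}
$$

Since $J$ is independent of $S$, the probability of this containment tends to $p^k\big(1-(1-p^u)^r\big)$.

Take $\eta=n^{-1/2}$. By (4) and (5), $\mathcal B\le\mathcal R^*(\mathcal D)+\alpha$ with probability at least $p^k(1-(1-p^u)^r)-o(1)$. Let $n\to\infty$ and then $r\to\infty$.

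*The deterministic case.* If $A$ averages $\ell$ deterministic algorithms, then $M_\sigma$ consists of atoms of mass at least $1/\ell$. Decrease $\rho$ to at most $1/\ell$, and allow only point masses as candidates. Whenever $M_\sigma(G)>0$, an atom in $G$ gives a candidate. The rest of the proof is unchanged. ∎

The error terms above depend on the learning problem only through $k,u,\theta$ and $\ell$.

## B Omitted Proofs in Section 5

*Proof of Theorem 5.1(a).* Put $\zeta=\sqrt d/n$, so that $1/n\le\zeta\to0$. One step of GLD from the origin, with loss $\|w-z\|^2/2$ and step size one, returns $\bar z_S+\sigma\xi$. Here $\bar z_S$ is the sample mean and $\xi\sim\mathcal N(0,I_d)$. Take $\sigma^2=\zeta/d$.

Let $Q_S$ be the law of the projection of this point onto the ball. Define $P(S_J)$ in the same way from $\bar z_{S_J}$. By data processing,

$$
\mathbb E\,\mathrm{KL}(Q_S\|P(S_J))\le\frac{\mathbb E\|\bar z_S-\bar z_{S_J}\|^2}{2\sigma^2}\le\frac1{2m\sigma^2}=O(\zeta n).
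$$

With $\eta=\sqrt\zeta$, the second term of (1) has expectation $o(1)$, and $\eta C_\eta\to1$.

The risk is 1-Lipschitz in $w$, and the output satisfies $\mathbb E\|W-\mu\|^2\le1/n+\zeta$. Also $\mathcal R(\mu,S_I)$ concentrates around $\mathcal R^*(\mathcal D)$. Hence $\mathcal B-\mathcal R^*(\mathcal D)\to0$ in probability, uniformly in $\mathcal D$. ∎

*Proof of Theorem 5.1(b).* We first show that $p^{k+1}$ is attained. For $j=k+1$, the estimator of Hodges and Lehmann (1950) satisfies

$$
\mathbb E\left\|\frac{z_1+\dots+z_j}{j+\sqrt j}-\mu\right\|^2
=\frac{j\,\mathbb E\|z-\mu\|^2+j\|\mu\|^2}{(j+\sqrt j)^2}\le4\alpha_j.
$$

Choose $\alpha_-\in(\alpha_j,\alpha)$ and share all $j$ examples. By Markov's inequality, this deterministic algorithm has overlap at least $1-\alpha_j/\alpha_-$ in every dimension. Appendix A then gives $\liminf_n\pi_n^{\rm det}(\alpha)\ge p^{k+1}$.

For the converse, fix $Q,P,\eta$. By supporting the data on fewer coordinates, we may assume that $d$ is a perfect square. Choose $c>0$ with

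$$
b:=\frac c{(1+c)(k+c)}>4\alpha.
$$

For $k\ge1$ take $c=\sqrt k$, which gives $b=4\alpha_k$. For $k=0$ take $c$ small. Put $\epsilon=(b-4\alpha)/5$.

Draw $\vartheta_1,\dots,\vartheta_d$ independently from $\mathrm{Beta}(c/2,c/2)$, and put $\mu_j=(2\vartheta_j-1)/\sqrt d$. Let $\mathcal D$ be the product distribution on $\{\pm d^{-1/2}\}^d$ with mean $\mu$. We bound the certification probability averaged over $\mu$.

Let $w$ be the mean of $Q_S$, and define the weights

$$
a_i=|\langle w,z_i-\mu\rangle|.
$$

They depend on $(\mu,S)$ but not on $J$.

*Step 1: a small divergence leaves little weight outside $J$.* For fixed $\|v\|\le1$, Hoeffding's lemma gives

$$
\mathbb E_z\exp\big(\sqrt d\,|\langle v,z-\mu\rangle|\big)\le2e^{1/2}\le e^2.
$$

Given $\mu$ and $J$, the prior is independent of $S_I$. By Markov's inequality, with probability at least $1-e^{-n}$,

$$
\mathbb E_{v\sim P(S_J)}\exp\Big(\sqrt d\sum_{i\in I}|\langle v,z_i-\mu\rangle|\Big)\le e^{3n}.
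$$

On this event, (2) and Jensen's inequality show that

$$
\mathrm{KL}(Q_S\|P(S_J))\le2n\quad\Longrightarrow\quad\sum_{i\in I}a_i\le\tau:=\frac{5n}{\sqrt d}. \tag{6}
$$

*Step 2: accuracy spreads the weight.* For a $k$-set $T$, the posterior means of $\mu$ given $S_T$ and given $S$ are

$$
\mu_T=\frac{\sum_{i\in T}z_i}{k+c},\qquad\hat\mu=\frac{\sum_{i\le n}z_i}{n+c}.
$$

Since $\mathbb E\|\mu\|^2=1/(1+c)$,

$$
\mathbb E\big[\|\mu\|^2-\|\mu_T\|^2\big]=\mathbb E\|\mu-\mu_T\|^2
=\frac{k(1-\mathbb E\|\mu\|^2)+c^2\,\mathbb E\|\mu\|^2}{(k+c)^2}=b.
$$

The variable $\|\mu\|^2-\|\mu_T\|^2$ is an average of $d$ independent terms in $[-1,1]$. So it is at least $b-\epsilon$ for all $T$, except with probability $n^ke^{-d\epsilon^2/2}$.

Given $S$, the vector $w$ is fixed, and the coordinates of $\mu$ are independent with variances at most $1/(d(n+c+1))$. By Chebyshev's inequality, $(n+c)\langle w,\mu-\hat\mu\rangle\le c\epsilon$ except with probability $(n+c)/(dc^2\epsilon^2)$.

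Suppose both events hold and $\mathcal E(Q_S)\le\alpha$. By Jensen's inequality,

$$
b-5\epsilon\ \ge\ \|w-\mu\|^2-\|w-\mu_T\|^2\ =\ \|\mu\|^2-\|\mu_T\|^2-2\langle w,\mu-\mu_T\rangle.
$$

Hence $\langle w,\mu-\mu_T\rangle\ge2\epsilon$. Now take the inner product of $w$ with the identity

$$
(k+c)(\mu-\mu_T)=\sum_{i\notin T}(z_i-\mu)+(n+c)(\mu-\hat\mu).
$$

This gives

$$
\sum_{i\notin T}a_i\ge c\epsilon\qquad\text{for every $k$-set }T. \tag{7}
$$

*Step 3: drawing $J$.* Choose $C$ so large that $\tau\le p^{k+1}(1-p)^2c\epsilon/4$. Fix weights satisfying (7). We claim that

$$
\Pr_J\Big[\sum_{i\in I}a_i\le\tau\Big]\le p^{k+1}.
$$

If at least $k+1$ weights exceed $\tau$, then $J$ must contain all their indices, and the claim follows.

Otherwise, by (7), the weights not exceeding $\tau$ have total $\Sigma\ge c\epsilon$. Their sum over $I$ has mean at least $(1-p)\Sigma\ge2\tau$. Its variance is at most $\tau\Sigma$, because the membership indicators are negatively correlated. Chebyshev's inequality bounds the probability by $4\tau/((1-p)^2\Sigma)\le p^{k+1}$.

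Combining the claim with (3) and (6), the averaged certification probability is at most

$$
p^{k+1}+\frac1n+e^{-n}+n^ke^{-d\epsilon^2/2}+\frac{n+c}{dc^2\epsilon^2}=p^{k+1}+o(1).\qquad∎
$$

## C Omitted Proofs in Section 6

**Lemma C.1** (Compression). *Suppose each $k$-tuple $Z$ of examples is assigned a list $L(Z)$ of at most $\ell$ classifiers, where $k\ge1$. Suppose every nonempty finite sample from the support of any $\mathcal D\in\mathfrak D$ is classified perfectly by a member of $L(Z)$, for some $k$-tuple $Z$ of its examples with repetitions allowed. Then $\kappa^{\rm det}(\alpha)\le k$ for all $\alpha\in(0,1)$.*

*Proof.* Let $L'(Z)$ join the lists of all $k$-tuples with entries from $Z$, padded to length $\ell'=\ell k^k$. Choose $N\ge k$ with $\ell'N^k(1-\alpha)^{N-k}\le1/2$, and draw $S\sim\mathcal D^N$.

With probability at least $1/2$, no list $L'(S_T)$ with $|T|=k$ contains a classifier that has risk above $\alpha$ and is perfect on $S$. On this event, some such list meets $G_\alpha$. A union bound gives $\Pr_Z[L'(Z)\text{ meets }G_\alpha]\ge1/(2N^k)$.

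With $u=0$, the uniform distribution on $L'(Z)$ therefore has overlap at least $1/(2\ell'N^k)$. ∎

*Proof of Theorem 6.1.* Let $k<d(1-2\alpha)$, and let $A$ be any algorithm on $N=k+u$ examples. We construct distributions on which its overlap is arbitrarily small. Choose an even $L$ with $(1-k/d)(1/2-1/L)>\alpha$, and an integer $b\ge2$.

*The distribution.* Color each $(N+2)$-subset of $[M]$ as follows. Consider every ordering $(a_1,\dots,a_N,a,a')$ of its elements, all $c_1,\dots,c_N,c\in[d]$, and all labels $y_1,\dots,y_N$. For the sample $S=((x_{c_i,a_i},y_i))_{i\le N}$, record

$$
\big\lfloor b\cdot\mathbb E_{h\sim A_S}[h(x_{c,a})h(x_{c,a'})]\big\rfloor.
$$

Orderings are indexed by rank, so the number of colors does not depend on $M$. By Ramsey's theorem, for large $M$ there is a set of $dLb$ positions all of whose $(N+2)$-subsets have the same color.

Cut this set into $dL$ consecutive blocks of size $b$. Give the first $L$ blocks to component $1$, the next $L$ to component $2$, and so on. To sample from $\mathcal D$, pick a uniform position $a$ in the set and return $x_{c,a}$, where $c$ is its component. The label is $-1$ in the first $L/2$ blocks of each component and $+1$ in the rest. Then $\mathcal D\in\mathfrak D$.

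*One run.* Write $\bar h(B)$ for the average of $h$ over the points of a block $B$. Fix a sample $S$ with distinct positions. Call two consecutive blocks $B,B'$ of one component a *free pair* if neither contains a sample position.

All pairs $a<a'$ in $B\cup B'$ are then ordered in the same way relative to the sample. Their correlations therefore lie in a single interval $[t,t+1/b]$ with $t\ge-1$. Expanding the square,

$$
\mathbb E_{h\sim A_S}\big(\bar h(B)-\bar h(B')\big)^2
\le\frac{2b+2b(b-1)(t+1/b)-2b^2t}{b^2}\le\frac6b.
$$

Let $E_S$ be the set of $h$ whose averages differ by more than $L^{-2}$ on some free pair. Markov's inequality and a union bound give $A_S(E_S)\le6dL^5/b$.

*Two runs.* Except with probability $6N^2/L$, no two examples of $(Z,U,U')$ fall in equal or adjacent blocks. Assume this holds. At least $d-k$ components contain no example of $Z$. In each of them, every pair of consecutive blocks is free for $(Z,U)$ or for $(Z,U')$.

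If $h\notin E_{Z,U}\cup E_{Z,U'}$, all its block averages in such a component are within $1/L$ of each other. Its error on that component is then at least $1/2-1/L$, so $\mathcal R(h,\mathcal D)>\alpha$. Thus $G_\alpha\subseteq E_{Z,U}\cup E_{Z,U'}$, and

$$
(A_{Z,U}\wedge A_{Z,U'})(G_\alpha)\le A_{Z,U}(E_{Z,U})+A_{Z,U'}(E_{Z,U'})\le\frac{12dL^5}b.
$$

The overlap is at most $6N^2/L+12dL^5/b$. Taking first $L$ and then $b$ large proves $\kappa(\alpha)\ge d(1-2\alpha)$.

*Halfspaces: lower bound.* The points $x_{c,a}=ae_c$ and the classifiers $\operatorname{sign}(\sum_cx_c/\tau_c-1)$ give $d$ independent thresholds. Hence $\kappa(\alpha)\ge d$ for $\alpha<1/(2d)$.

*Halfspaces: upper bound.* Let a finite realizable sample have affine hull $F_e$ of dimension $e\ge1$. The affine functions $\psi$ on $F_e$ with $y\psi(x)\ge0$ on the sample form a polyhedral cone. The cone is pointed because the sample spans $F_e$. It is nonzero because a finite realizable sample is strictly separable.

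A function on an extreme ray of this cone vanishes at $e$ affinely independent sample points. Its zero set $F_{e-1}$ is therefore spanned by sample points, and its sign is correct on all sample points outside $F_{e-1}$. Repeat the argument inside $F_{e-1}$ until a single point $F_0$ remains.

We obtain flats $F_0\subset\dots\subset F_e$. They are determined by the point $F_0$ and one sample point from each $F_i\setminus F_{i-1}$. If $e=d$, the last point is not needed, so at most $d$ points are used.

One bit gives the label of $F_0$, and one bit for each $i\ge1$ gives the positive side of $F_{i-1}$ in $F_i$. Points outside $F_e$ receive $+1$. The resulting classifier is perfect on the sample, and each $d$-tuple generates at most $d2^{d+1}$ such classifiers from its prefixes. Lemma C.1 gives $\kappa\le\kappa^{\rm det}\le d$, and Theorem 4.2 gives the limits. ∎

*Proof of Corollary 6.2.* A class of Littlestone dimension at least $t$ contains a threshold pattern on $\lfloor\log_2t\rfloor$ points. This is a theorem of Shelah and Hodges; see Alon et al. (2019). Infinite dimension therefore gives $\kappa\ge1$ on $(0,1/2)$, by Theorem 6.1 with $d=1$.

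For finite dimension and any $\alpha>0$, Bun et al. (2020) give an algorithm $A$ with a finite sample size and a constant $\rho>0$ with the following property. For each realizable $\mathcal D$, some $h$ of risk at most $\alpha$ has $\mathbb E_UA_U(\{h\})\ge\rho$. Since $\min(x,y)\ge xy$ on $[0,1]^2$, the overlap with no shared examples is at least $\rho^2$. Hence $\kappa=0$. Apply Theorem 4.2 in both cases. ∎

*Proof of Theorem 6.3.*

*Noisy algorithms.* Let $\xi$ be a sequence of independent standard Gaussians. Let $A$ ignore the data and return $\operatorname{sign}\langle\xi,\cdot\rangle$. Choose $c>0$ with $\Pr[\mathcal N(0,1)\le-c\gamma]\le\alpha/2$.

If $v$ separates $\mathcal D$ with margin $\gamma$, then $\operatorname{sign}\langle\xi+cv,\cdot\rangle$ has expected risk at most $\alpha/2$. It therefore lies in $G_\alpha$ with probability at least $1/2$. The density of $\xi+cv$ with respect to $\xi$ has second moment $e^{c^2}$. By Cauchy–Schwarz, $A(G_\alpha)\ge e^{-c^2}/4$. Thus $\kappa(\alpha)=0$.

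*Deterministic upper bound.* The perceptron classifies a sample perfectly after at most $k=\lfloor\gamma^{-2}\rfloor$ updates (Novikoff, 1962). Apply Lemma C.1 to the lists $\{\operatorname{sign}\langle\sum_{i\le j}y_ix_i,\cdot\rangle:j\le k\}$.

*Deterministic lower bound.* We follow the approach of Blondal et al. (2025). Suppose an average $A$ of $\ell$ deterministic algorithms has overlap at least $\theta>0$ with no shared examples. Put $a_{\mathcal D}(h)=\mathbb E_UA_U(\{h\})$.

Every atom of $A_U$ has mass at least $1/\ell$. So the overlap is at most $\ell\sum_{h\in G_\alpha}a_{\mathcal D}(h)^2$. Consequently, each $\mathcal D$ has some $h\in G_\alpha$ with $a_{\mathcal D}(h)\ge\theta/\ell$.

Let $s=\lceil2\ell/\theta\rceil$. By compactness, there is a finite set $X_0\subseteq\mathcal X\cap\mathbb Q^{2s+1}$ such that each unit vector $v\in\mathbb R^{2s+1}$ has $\langle v,x\rangle>\gamma$ for some $x\in X_0$. Define

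$$
\mathcal D_v(x,y)\ \propto\ \big(y\langle v,x\rangle-\gamma\big)_+,\qquad x\in X_0,\ y=\pm1.
$$

This distribution belongs to $\mathfrak D$ and is continuous in $v$. Replacing $v$ by $-v$ flips all labels, so $\mathcal R(h,\mathcal D_v)+\mathcal R(h,\mathcal D_{-v})=1$.

On samples from $X_0\times\{\pm1\}$, the algorithm has finitely many possible outputs $h_1,h_2,\dots$. Put

$$
\psi_j(v)=\Big(a_{\mathcal D_v}(h_j)-\frac\theta{2\ell}\Big)_+\Big(\frac12-\mathcal R(h_j,\mathcal D_v)\Big)_+.
$$

The vector $\psi(v)$ is continuous in $v$ and has between $1$ and $s$ nonzero entries. The supports of $\psi(v)$ and $\psi(-v)$ are disjoint.

By the Borsuk–Ulam theorem, the map

$$
v\longmapsto\Big(\sum_jj^{\,i}\,\psi_j(v)\Big)_{i=0}^{2s-1}
$$

from the $2s$-dimensional sphere to $\mathbb R^{2s}$ takes the same value at some pair $v,-v$. Then $\psi(v)-\psi(-v)$ is a nonzero vector with at most $2s$ nonzero entries whose first $2s$ moments vanish. This contradicts the invertibility of Vandermonde matrices.

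Hence $\kappa^{\rm det}(\alpha)\ge1$. The statements about certification probabilities follow from Theorem 4.2. ∎
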